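\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{|TSPN^*|}
\DeclareMathOperator{\polylog}{polylog}

\title{Nearly Tight Conditional Bounds for the Traveling Salesman Problem with Neighborhoods on Uniform Balls in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Salesman Problem with Neighborhoods (TSPN) on uniform balls, we are given $n$ possibly overlapping balls of radius $R$ in $\RR^d$ and must find a shortest tour that meets each of them. Dumitrescu and T\'oth~\cite{DT} gave an $O(7.73^d)$-approximation, and Bercea~\cite{Bercea} raised the possibility of factors that are not exponential in the dimension.

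We study this question when $d$ is part of the input. Assume that, for some $\alpha\in(1/2,1)$, 3-SAT with $m$ clauses has no randomized algorithm with running time $2^{O(m^\alpha)}$. We show that no randomized polynomial time algorithm then achieves a factor of $2^{d^{2\alpha-1-\epsilon}}$ or a factor of $n^{1-\epsilon}$, for any fixed $\epsilon>0$. Under the randomized Almost-Exponential Time Hypothesis, the first bound becomes $2^{d^{1-\epsilon}}$. This is close to what can be achieved. A factor of $n$ is trivial, and for every fixed $\epsilon>0$ we give a randomized polynomial time $O((1+\epsilon)^d)$-approximation.
\end{abstract}

\section{Introduction}

We consider the Traveling Salesman Problem with Neighborhoods (TSPN) for congruent balls in $\RR^d$. In this problem, introduced for geometric regions by Arkin and Hassin~\cite{AH}, a tour may serve each region at any one of its points. When the regions are single points, there are approximation schemes in every fixed dimension~\cite{Arora,Mitchell}. In high dimension that case is APX-hard~\cite{Trevisan}, but doubling a spanning tree still gives a factor of $2$. Several harder cases also have good approximations in every dimension. Polylogarithmic factors are known for explicitly listed finite sets~\cite{GKR,FRT} and for lines~\cite{DT}. For lines in high dimension, a factor of $2-\epsilon$ is hard under the Unique Games Conjecture~\cite{AKLV}.

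The known factors for balls behave very differently. Dumitrescu and Mitchell~\cite{DM} gave constant factors for uniform disks in the plane. In $\RR^d$, Elbassioni, Fishkin and Sitters~\cite{EFS} obtained $O(2^d/\sqrt d)$ for disjoint balls, and Dumitrescu and T\'oth~\cite{DT} obtained $O(7.73^d)$ for overlapping uniform balls. The analyses for uniform balls have two ingredients. One is the detour bound
\begin{equation}\label{eq:detour}
|TSP^*|\le \OPT+2Rn,
\end{equation}
which compares the best tour on the centers with the best tour on the balls. The other is a lower bound on $\OPT$ that comes from comparing volumes and loses a factor exponential in $d$.

Bercea~\cite{Bercea} improved the planar factors by means of a lower bound that uses no packing argument. She suggested that bounds of this kind might lead to factors for balls that are not exponential in the dimension. For disjoint uniform balls this is so, and it follows from a three-disk argument of Tekdas, Bhadauria and Isler~\cite{TBI} that we recall in Section~\ref{sec:depth}. The real question concerns overlapping balls. Is the exponential factor a weakness of volume arguments, or does it belong to the problem? To our knowledge, the only published hardness for uniform balls is the constant factor inherited from points.

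\paragraph*{Contributions.}
We show, under an assumption on the complexity of 3-SAT, that an almost exponential factor is unavoidable when $d$ is part of the input. For $\alpha\in(0,1)$, consider the following statement.
\begin{center}
$\mathbf{H}(\alpha)$: no randomized algorithm decides 3-SAT with $m$ clauses in time $2^{O(m^\alpha)}$.
\end{center}
The assertion that $\mathbf H(\alpha)$ holds for every $\alpha<1$ is the randomized form of Manurangsi's \emph{Almost-Exponential Time Hypothesis} (Almost-ETH)~\cite{Man}. We do not assume the Exponential Time Hypothesis, whose refutation was announced in 2026. The running time in that refutation is $2^{m^{1-o(1)}}$ (see~\cite{Man}), which is consistent with every $\mathbf H(\alpha)$. Any single exponent above $1/2$ is enough for our main result.

\begin{theorem}\label{thm:main}
Let $1/2<\alpha<1$ and $\epsilon>0$, and assume $\mathbf H(\alpha)$. When $d$ is part of the input, no randomized polynomial time algorithm approximates TSPN on $n$ unit balls in $\RR^d$ within either of the following factors:
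\begin{itemize}
\item[(a)] $O\big(2^{d^{2\alpha-1-\epsilon}}\big)$,
\item[(b)] $O\big(n/2^{(\log n)^{1/(2\alpha)+\epsilon}}\big)$.
\end{itemize}
In particular, neither a factor polynomial in $d$ nor a factor of $n^{1-\epsilon}$ is possible.
\end{theorem}

Letting $\alpha$ approach $1$ gives the following.

\begin{cor}\label{cor:almost}
Under randomized Almost-ETH, the same holds for the factors $2^{d^{1-\epsilon}}$ and $n/2^{(\log n)^{1/2+\epsilon}}$, for every fixed $\epsilon>0$.
\end{cor}

Unit balls are therefore much harder than arbitrary finite sets. In terms of $n$, the trivial $n$-approximation is optimal up to a factor of $n^{o(1)}$. In terms of $d$, we complement the lower bound by replacing the base $7.73$ with any constant larger than $1$.

\begin{theorem}\label{thm:alg}
For $0<\eta\le 1/14$, TSPN on $n$ unit balls in $\RR^d$ has a randomized $(d/\eta)^{O(1)}e^{7\eta d}$-approximation whose running time is $n^{O(1/\eta)}$ times a polynomial in the input size. In particular, for every fixed $\epsilon>0$ there is a randomized polynomial time $O((1+\epsilon)^d)$-approximation.
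\end{theorem}

Taking $\eta=1/(14d)$ gives a factor of $d^{O(1)}$ with $n^{O(d)}$ in the running time. So the answer to Bercea's question is positive if the degree of the polynomial may depend on $d$. By Corollary~\ref{cor:almost}, it is almost entirely negative otherwise. Our lower bounds say nothing about fixed $d$, and we do not obtain them from $\mathrm P\ne\mathrm{NP}$. They also leave open whether a factor of $2^{o(d)}$ is possible in polynomial time.

We start by placing all centers on, or very near, a sphere whose radius is slightly larger than $R$. The balls that can be reached from a short piece of a tour then have their centers in one spherical cap. A short tour thus corresponds to a cover of the centers by few caps. For the related problem of finding a single ball with many points, a constant factor is NP-hard~\cite{BES}, and every constant factor is hard under the Small-Set Expansion Hypothesis~\cite{GSSV}. Tours require more in two respects. The gap has to absorb a polynomial loss in passing from covers to lengths. Moreover, a satisfiable formula has to yield few caps that cover \emph{all} the centers, although the reduction knows no satisfying assignment.

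For part (a), the centers are random sign vectors with weak correlations among quadruples of coordinates. The measure of a cap is governed by a moment generating function whose quadratic term is the same in all directions. Its quartic term favors directions close to sign vectors and, among those, directions that encode a large cut in a given graph. Using curvature to force nearly Boolean solutions has a precedent in the hardness of matrix norms~\cite{BV}. To cover all the centers, we split every bit into random shares, so that one good cut produces a well spread family of caps. This follows the idea of Feige and Kilian~\cite{FK} that randomizing a witness turns hardness of maximization into hardness of covering.

For part (b), the centers are bilinear functions of random signs. The measure of a cap is then governed by the operator norm of a matrix. This allows a reduction from the optimization over product vectors studied by Harrow and Montanaro~\cite{HM}. Barak et al.~\cite{BBHKSZ} used the same starting point for the $2\to4$ norm.

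\paragraph*{Preliminaries.}
The input consists of rational centers $O_1,\dots,O_n\in\RR^d$, not necessarily distinct, and a rational radius $R>0$. We assume $n,d\ge2$. Scaling makes $R=1$. A tour is a closed polygonal curve that meets every closed ball, $TSPN^*$ is a shortest tour, and $|\mathcal T|$ is the length of a tour $\mathcal T$. Randomized algorithms must succeed with probability at least $2/3$. We write $|x|$ for the Euclidean norm of a vector, and $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms of a matrix. For a vector $x$ and a set $I$ of coordinates, $x^I=\prod_{v\in I}x_v$. The symbol $\log$ denotes the binary logarithm.

Let the smallest ball that contains all centers have center $o$ and radius $R+g$. It can be found in polynomial time by convex quadratic programming~\cite{KTK}. If $g\le0$, then the point $o$ is a tour. Every center is within $R+\OPT/2$ of any fixed point of $TSPN^*$, so
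\begin{equation}\label{eq:meb}
\OPT\ge 2g .
\end{equation}
For $g>0$, going from $o$ to each ball and back costs at most $2gn$. This is the trivial $n$-approximation.

\section{Random Centers and a Structural Theorem}

In this section we reduce the construction of hard instances to a question about the tails of linear forms in a random vector.

\subsection{Tours and Depth}\label{sec:depth}

We begin with a lower bound that does not involve the dimension.

\begin{lemma}\label{lem:depth}
For every $\tau>0$, the centers can be covered by at most $1+\OPT/(2\tau)$ balls of radius $R+\tau$. Hence, if no ball of radius $R+\tau$ contains more than $h$ centers, then
\[
\OPT\ge 2\tau\,(n/h-1).
\]
\end{lemma}

\begin{proof}
Cut the tour into at most $1+\OPT/(2\tau)$ arcs of length at most $2\tau$. Each center is within $R$ of some arc, and so within $R+\tau$ of the midpoint of that arc.
\end{proof}

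This already explains why disjoint balls are easy. Among three points in a ball of radius $r$, two are within distance $\sqrt3\,r$. For disjoint balls we may therefore take $\tau=R/7$ and $h=2$, which gives $\OPT\ge R(n-2)/7$. This is in essence the bound of~\cite{TBI}. Together with (\ref{eq:detour}), it shows that $|TSP^*|\le43\,\OPT$ for $n\ge3$ in every dimension.

\subsection{Structural Theorem}

Fix numbers $2\le\theta\le U$. Let $u$ be a random vector in $\RR^d$ that always satisfies
\[
U^2-1\le |u|^2\le U^2 .
\]
We form an instance by drawing $n$ independent copies $O_1,\dots,O_n$ of $u$ and choosing a rational $R>0$ with
\[
U^2-\theta^2\le R^2\le U^2-\theta^2+1 .
\]
The \textbf{cap} of a unit vector $x$ is the set of vectors whose inner product with $x$ is at least $\theta$.

\begin{theorem}\label{thm:structure}
The instance has the following two properties.
\begin{itemize}
\item[(i)] If $K$ caps cover all the centers, then $\OPT\le 2UK$.
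\item[(ii)] Suppose that $\Pr[\ip ux\ge\theta-2/\theta]\le 1/n$ for every unit vector $x$. Then, with probability at least $1-1/n$, we have $\OPT\ge (n/h-1)/U$, where $h=O(d\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $O_i$ is in the cap of $x$, then $|O_i-\theta x|^2\le U^2-2\theta^2+\theta^2\le R^2$. So the $K$ points $\theta x$ pierce all the balls. Visiting them in any order costs at most $2\theta K$, which proves (i).

For (ii), let $R'=\sqrt{R^2+1}$. Since $R'\le U$, we have $R'-R\ge1/(2U)$. If $|u-y|\le R'$ for some point $y$, then
\[
2\ip uy\ \ge\ |u|^2+|y|^2-(U^2-\theta^2+2)\ \ge\ \theta^2-3+|y|^2 .
\]
The right side is positive, so $y\neq0$. Since $\theta\ge2$, it is also at least $(\theta-2/\theta)^2+|y|^2\ge2(\theta-2/\theta)|y|$. Thus $\ip{u}{y/|y|}\ge\theta-2/\theta$. We conclude that any fixed ball of radius at most $R'$ contains $u$ with probability at most $1/n$.

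Now fix a nonempty set $I$ of at most $d+1$ indices, condition on the corresponding centers, and let $B_I$ be their smallest enclosing ball. If its radius is at most $R'$, then it contains $j$ or more of the other centers with probability at most $\binom nj n^{-j}\le 2^{1-j}$. There are at most $n^{d+1}$ sets $I$. For $j=\lceil (d+2)\log n\rceil+1$, we get that with probability at least $1-1/n$, every $B_I$ of radius at most $R'$ contains at most $h=d+j$ centers.

The smallest enclosing ball of any nonempty set of centers is one of the balls $B_I$. Hence no ball of radius $R'$ contains more than $h$ centers, and Lemma~\ref{lem:depth} applies with $\tau=1/(2U)$.
\end{proof}

In both of our reductions, a satisfiable formula will lead to case (i) with probability $1-o(1)$, and an unsatisfiable one will lead to case (ii). We will also have $n\ge2h$. The ratio between the two bounds on $\OPT$ is then
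\begin{equation}\label{eq:gap}
\Omega\Big(\frac{n}{K\cdot U^2\, d\log n}\Big).
\end{equation}
An algorithm whose approximation factor is of smaller order decides the formula, since we can compare the length of its tour with the bound in (ii). Note that $R\le 2UK$. So allowing an additive error of $R$ times the approximation factor would not help the algorithm.

\section{Hardness in Terms of the Dimension}\label{sec:dim}

We now prove Theorem~\ref{thm:main}(a). Let $\varphi$ be a 3-CNF formula with $m$ clauses. Asymptotic notation refers to $m\to\infty$.

\subsection{A Quartic Form with Local Symmetries}

We use the following consequence of Dinur's PCP theorem of nearly linear size~\cite{Dinur} and the linear size reductions of Papadimitriou and Yannakakis~\cite{PY}. There is a constant $\delta_0>0$ such that $\varphi$ can be mapped in polynomial time to a loopless multigraph $G=(V,E)$ of bounded degree, with $|E|\le m\polylog m$, and an integer $0\le c\le|E|$. If $\varphi$ is satisfiable, then some cut has at least $c$ edges. Otherwise every cut has at most $c-\delta_0|E|$ edges. By deleting isolated vertices and taking disjoint copies, we may assume that $|V|\le2|E|$ and $|E|\ge m$.

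A \emph{dependency graph} for a family of random variables is a graph on their indices such that any two disjoint sets with no edge between them index independent subfamilies.

\begin{lemma}\label{lem:quartic}
There are constants $\Delta\ge2$ and $\delta>0$ for which the following holds. From $\varphi$ we can compute in polynomial time a number $d$ with $m\le d\le m\polylog m$, an integer $0\le A\le d$, and a form
\[
F(\xi)=\sum_{T}s_T\,\xi^T,\qquad \xi\in\{\pm1\}^d .
\]
Here $s_T=\pm1$, the \emph{terms} $T$ are distinct sets of four coordinates, and every coordinate lies in at most $\Delta$ terms. The maximum $F^*$ of $F$ is nonnegative, and:
\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, then $F^*\ge A$. Otherwise $F^*\le A-\delta d$.
\item[(ii)] There is a distribution on the maximizers $\xi$ of $F$ that is invariant under $\xi\mapsto-\xi$, satisfies $\E[\xi_v\xi_w]=0$ for $v\ne w$, and has a dependency graph of maximum degree at most $\Delta$.
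\end{itemize}
\end{lemma}

\begin{proof}
Introduce variables $y_{a,i}$ for $a\in V$ and $z_{e,i}$ for $e\in E$, where $i\in\{0,1,2,3\}$ is read modulo $4$. Thus $d=4|V|+4|E|\le12|E|$. An edge $e=ab$ contributes the four monomials
\[
y_{a,i}\,y_{b,i}\,z_{e,i}\,z_{e,i+1},
\]
with sign $-1$ for $i=0$ and sign $+1$ otherwise. Put $x_a=\prod_i y_{a,i}$. The product of the four signed monomials is $-x_ax_b$. For any values of the $y$'s, we can choose the $z_{e,i}$ so that three of the four equal $1$. So the best contribution of $e$ is $4$ if $x_a\ne x_b$, and $2$ otherwise. Hence $F^*$ is $2|E|$ plus twice the size of a maximum cut. This gives (i) with $A=2|E|+2c$ and $\delta=\delta_0/6$.

For (ii), start from any maximizer. Independently for each vertex $a$, choose four signs $r_{a,i}$ uniformly subject to $\prod_i r_{a,i}=1$. Independently for each edge $e=ab$, choose a uniform sign $t_e$. Multiply
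\[
y_{a,i}\ \text{ by }\ r_{a,i},\qquad\text{and}\qquad z_{e,i}\ \text{ by }\ t_e\prod_{0\le j<i}r_{a,j}r_{b,j}.
\]
No monomial changes. For $i=3$ this uses $\prod_j r_{a,j}r_{b,j}=1$. Negating all the $r_{a,i}$ and $t_e$ preserves their distribution and negates every variable.

Next consider the product of the multipliers of two distinct variables. If some $t_e$ occurs in it exactly once, its mean is zero. In the remaining cases, we have either two $y$'s or two $z$'s of the same edge. Then, for some vertex $a$, the product involves a nonempty proper subset of the four signs $r_{a,i}$, and its mean is again zero. Finally, join two variables if their multipliers use the choice made at a common vertex or edge. This is a dependency graph, and its degree is bounded because that of $G$ is.
\end{proof}

From now on, $\xi$ is the random maximizer in (ii). It is used only in the analysis. Note that $\E[\xi^I]=0$ whenever $1\le|I|\le3$.

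\subsection{Introducing the Centers}

Let $\kappa>0$ be a small dyadic constant. Every term meets at most $4\Delta$ other terms. Mark each term independently with probability $\kappa$. If a marked term meets $j$ other terms and none of them is marked, we \emph{select} it with probability $(1-\kappa)^{4\Delta-j}$, using a fresh coin. The selected terms are pairwise disjoint, and each term is selected with the same probability
\[
p=\kappa(1-\kappa)^{4\Delta}.
\]
Now draw $u\in\{\pm1\}^d$ uniformly and, in each selected term $T$, overwrite the first coordinate so that $u^T=s_T$. Given the selected terms, the density of $u$ with respect to the uniform distribution is
\begin{equation}\label{eq:density}
\prod_{T\text{ selected}}(1+s_Tu^T).
\end{equation}
For a set $I$ of four coordinates, it follows that $\E[u^I]=p\,s_I$ if $I$ is a term, and $\E[u^I]=0$ otherwise.

We will apply Theorem~\ref{thm:structure} to $u$, with
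\[
U=\sqrt d,\qquad \theta=\lceil m^{\alpha/2}\rceil,\qquad \beta=\frac{\theta}{\sqrt d},\qquad \Lambda=\frac{\beta^2d}{2}+\frac{\beta^4d}{12}.
\]
Since $1/2<\alpha<1$, we have $\beta\to0$ and $\beta^4d=d^{2\alpha-1-o(1)}$. In particular, both $\beta^6d$ and $\log d$ are $o(\beta^4d)$.

\subsection{Every Cap Is Light}

\begin{lemma}\label{lem:light}
There is a constant $C_1$, depending only on $\Delta$, such that if $p$ is a small enough constant, then uniformly over all unit vectors $\hat x$,
\[
\Pr_u\big[\ip{u}{\hat x}\ge\theta-2/\theta\big]\le\exp\big(-\Lambda+p\beta^4(F^*+C_1pd)+o(\beta^4d)\big).
\]
\end{lemma}

\begin{proof}
Let $x=\theta\hat x$, so that $\sum_v x_v^2=\beta^2d$. Put $w_T=s_T\prod_{v\in T}\tanh x_v\in[-1,1]$. By (\ref{eq:density}),
\[
\E\,e^{\ip ux}=\prod_v\cosh x_v\cdot\E\prod_{T\text{ selected}}(1+w_T).
\]
Whether $T$ is selected depends only on its own coins and on the marks of the terms that it meets. So the terms can be split into $\chi\le(4\Delta)^2+1$ classes, within each of which the selections are mutually independent. Using $1+w\le e^w$ and H\"older's inequality over the classes, we get
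\[
\E\prod_{T\text{ selected}}(1+w_T)\le\prod_T\big(1+p(e^{\chi w_T}-1)\big)^{1/\chi}\le\exp\Big(p\sum_T\big(w_T+O(w_T^2)\big)\Big).
\]
Here and in the rest of the proof, implied constants depend only on $\Delta$.

We measure how far $x$ is from a multiple of a sign vector by
\[
a_v=\min\big\{1,\ \big||x_v|-\beta\big|\big\}.
\]
Let $\zeta\in\{\pm1\}^d$ be the vector of signs of $x$, with zeros treated as positive. Let $t=\tanh\beta\le\beta$ and $a_T=\max_{v\in T}a_v$. Since $|\tanh x_v|$ is within $a_v$ of $t$, we have
\[
|w_T-t^4s_T\zeta^T|\le4a_T(\beta+a_T)^3,\qquad w_T^2\le(\beta+a_T)^8 .
\]
Also $t^4F(\zeta)\le\beta^4F^*$, and every coordinate lies in at most $\Delta$ terms. So for a constant $C=C(\Delta)$,
\begin{equation}\label{eq:gain}
\ln\E\,e^{\ip ux}\le\sum_v\ln\cosh x_v+p\beta^4F^*+Cp\sum_v\big(\beta^3a_v+a_v^4+\beta^8\big).
\end{equation}

We now show that the first sum pays for the last one. The product formula for $\cosh$ gives
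\[
f(s):=\ln\cosh\sqrt s=\sum_{j\ge0}\ln\Big(1+\frac{s}{(j+1/2)^2\pi^2}\Big).
\]
Thus $f$ is concave on $[0,\infty)$, and $f''(s)\le-(s+\pi^2/4)^{-2}\le-1/20$ on $[0,2]$. Therefore, for all $s\geq 0$,
\[
f(s)\le f(\beta^2)+f'(\beta^2)(s-\beta^2)-\tfrac1{40}\min\{1,(s-\beta^2)^2\}.
\]
Both $1$ and $|x_v^2-\beta^2|$ are at least $a_v\max\{\beta,a_v\}$. When we sum over $s=x_v^2$, the linear terms cancel and we obtain
\begin{equation}\label{eq:loss}
\sum_v\ln\cosh x_v\le d\ln\cosh\beta-\frac1{80}\sum_v\big(\beta^2a_v^2+a_v^4\big).
\end{equation}
Assume $Cp\le1/80$. Then the fourth powers in (\ref{eq:loss}) absorb those in (\ref{eq:gain}). Moreover,
\[
Cp\beta^3a_v-\beta^2a_v^2/80\le20C^2p^2\beta^4 .
\]
With $C_1=20C^2$ and $\ln\cosh\beta=\beta^2/2-\beta^4/12+O(\beta^6)$, this gives
\[
\ln\E\,e^{\ip ux}\le\frac{\beta^2d}2-\frac{\beta^4d}{12}+p\beta^4(F^*+C_1pd)+O(\beta^6d).
\]
The event in the lemma is $\ip ux\ge\beta^2d-2$, so Markov's inequality finishes the proof.
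\end{proof}

\subsection{Few Caps Cover the Centers}

We next prove a matching bound with the roles reversed: the center $u$ is fixed, and the direction $\xi/\sqrt d$ is random. We need to expand a moment generating function with an error that is linear in $d$. The following lemma is a standard cluster expansion estimate. We include a proof by Dobrushin's induction~\cite{Dob}.

\begin{lemma}\label{lem:analytic}
Let $X_1,\dots,X_d\in[-1,1]$ have a dependency graph of maximum degree at most $\Delta$. There is $z_0=z_0(\Delta)>0$ such that $\psi(z)=\ln\E\,e^{z\sum_vX_v}$ is analytic on the complex disk $|z|<z_0$ and satisfies $|\psi(z)|\le d$ there.
\end{lemma}

\begin{proof}
Take $z_0=1/(3\cdot2^{\Delta+2}\Delta^2)$. Let $f_v=e^{zX_v}-1$, so that $|f_v|\le2|z|$, and let $Z(I)=\E\prod_{v\in I}(1+f_v)$. We show by induction on $|I|$ that $Z(I)\neq0$ and that $|Z(I)/Z(I\setminus\{v\})-1|\le1/2$ for $v\in I$.

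Expand the product, and group the subsets that contain $v$ according to the connected component $J$ of $v$ in the subset. If $J^+$ denotes $J$ together with its neighbors, then
\[
Z(I)-Z(I\setminus\{v\})=\sum_{\substack{v\in J\subseteq I\\ J\text{ connected}}}\E\Big[\prod_{w\in J}f_w\Big]\,Z(I\setminus J^+).
\]
By induction, $|Z(I\setminus J^+)|\le2^{(\Delta+1)|J|}|Z(I\setminus\{v\})|$. There are at most $\Delta^{2j}$ sets $J$ of size $j$, since each is traced by a walk from $v$ around a spanning tree. The relative difference is thus at most $\sum_{j\ge1}(2^{\Delta+2}\Delta^2|z|)^j\le1/2$, as claimed. Adding the variables one at a time expresses $\psi$ as a sum of $d$ principal logarithms, each of modulus at most $\ln2$.
\end{proof}

\begin{lemma}\label{lem:heavy}
With probability $1-e^{-\Omega(p^4d)}$ over the choice of $u$,
\[
\Pr_\xi\big[\ip{u}{\xi/\sqrt d}\ge\theta\big]\ge\exp\big(-\Lambda+p\beta^4(F^*-pd)-o(\beta^4d)\big),
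\]
where the error term is uniform in $u$.
\end{lemma}

\begin{proof}
Fix any $u\in\{\pm1\}^d$ and let $S=\ip u\xi$. The event of interest is $S\ge\beta d$. By Lemma~\ref{lem:quartic}(ii), the variable $S$ is symmetric, $\E S^2=d$, and
\[
\E S^4=3d^2-2d+24\,Y(u),\qquad\text{where}\quad Y(u)=\sum_{|I|=4}\E[\xi^I]\,u^I .
\]
If $I$ is disconnected in the dependency graph, then $\E[\xi^I]$ is a product of moments of order at most three, so it vanishes. Hence each coordinate occurs in $O(1)$ nonzero summands of $Y$, and $Y(u)=O(d)$. Lemma~\ref{lem:analytic} and Cauchy's estimates now give, for $|z|\le z_0/2$,
\[
\psi(z)=\ln\E\,e^{zS}=\frac{dz^2}2+\Big(Y(u)-\frac d{12}\Big)z^4+O(d|z|^6),
\]
as well as $\psi'(z)=dz+O(d|z|^3)$, $\psi''(z)=d+O(d|z|^2)$ and $\psi'''(z)=O(d)$.

Choose a real $z=\beta+O(\beta^3)$ with $\psi'(z)=\beta d$. Reweight the distribution of $\xi$ by $e^{zS-\psi(z)}$. Under the new distribution, $S$ has mean $\beta d$ and variance $\sigma^2=\psi''(z)=(1+o(1))d$. The characteristic function of $(S-\beta d)/\sigma$ is
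\[
\exp\big(\psi(z+it/\sigma)-\psi(z)-it\beta d/\sigma\big)=\exp\big(-t^2/2+O(|t|^3/\sqrt d)\big)
\]
for $|t|$ up to a small constant times $\sqrt d$. In this range it differs from $e^{-t^2/2}$ by $O(|t|^3e^{-t^2/4}/\sqrt d)$. By Esseen's smoothing inequality~\cite[Chapter XVI]{Feller}, the distribution function of $(S-\beta d)/\sigma$ is within $O(1/\sqrt d)$ of the standard normal one. So for a large enough constant $C_2$, the event $\beta d\le S\le\beta d+C_2$ has reweighted probability at least $1/\sqrt d$. Undoing the reweighting yields
\[
\Pr_\xi[S\ge\beta d]\ge d^{-1/2}\exp\big(\psi(z)-z\beta d-zC_2\big).
\]
Since $dz^2/2-z\beta d=d(z-\beta)^2/2-\beta^2d/2$ and $z^4=\beta^4+O(\beta^6)$, this becomes
\[
\Pr_\xi[S\ge\beta d]\ge\exp\big(-\Lambda+\beta^4Y(u)-O(\beta^6d+\log d)\big).
\]

It remains to bound $Y(u)$ for random $u$. The fourth moments of $u$ give
\[
\E_u\,Y(u)=p\sum_Ts_T\,\E[\xi^T]=p\,\E\,F(\xi)=pF^*.
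\]
The vector $u$ is a function of $O(d)$ independent coins. Each coin affects $O(1)$ coordinates of $u$, and so changes $Y$ by $O(1)$. By the bounded differences inequality~\cite{McD}, $Y(u)\ge pF^*-p^2d$ with probability $1-e^{-\Omega(p^4d)}$.
\end{proof}

\subsection{Combining the Two Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\kappa$ so small that Lemma~\ref{lem:light} applies and $\max\{1,C_1\}\,p\le\delta/4$. Let $n$ be an integer within a factor of $2$ of
\[
\exp\big(\Lambda-p\beta^4(A-\delta d/2)\big).
\]
Then $\log n=\Theta(\theta^2)=\Theta(m^\alpha)$. Draw $n$ independent copies of $u$ as the centers.

\textbf{Case 1: $\varphi$ is unsatisfiable.} Here $F^*+C_1pd\le A-3\delta d/4$. The probability in Lemma~\ref{lem:light} is at most
\[
\frac2n\exp\big(-p\delta\beta^4d/4+o(\beta^4d)\big)\le\frac1n
\]
for large $m$. So Theorem~\ref{thm:structure}(ii) applies.

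\textbf{Case 2: $\varphi$ is satisfiable.} Here $F^*-pd\ge A-\delta d/4$. Since $n=e^{o(d)}$, with probability $1-o(1)$ the conclusion of Lemma~\ref{lem:heavy} holds for all the centers at once. Fix such centers. For large $m$, each of them lies in the cap of $\xi/\sqrt d$ with probability at least
\[
q=\frac1n\exp\big(p\delta\beta^4d/5\big).
\]
Take $K=\lceil(1+\ln n)/q\rceil$ independent copies of $\xi$. The expected number of centers outside all their caps is at most $ne^{-qK}<1$. Hence some $K$ caps cover all the centers, and Theorem~\ref{thm:structure}(i) applies.

The ratio (\ref{eq:gap}) is at least
\[
\exp(p\delta\beta^4d/5)\big/d^{O(1)}=2^{d^{2\alpha-1-o(1)}}.
\]
Building the instance and running a polynomial time algorithm on it takes time $2^{O(m^\alpha)}$. An approximation factor of $O(2^{d^{2\alpha-1-\epsilon}})$ would therefore contradict $\mathbf H(\alpha)$.
\end{proof}

\section{Hardness in Terms of the Number of Balls}\label{sec:n}

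In Section~\ref{sec:dim}, the formula affects only a lower order term in the exponent of the measure of a cap. The resulting gap is $n^{o(1)}$. We now allow a larger dimension and make the formula affect the leading term.

\subsection{Product Vectors}

We use the following result of Harrow and Montanaro, which builds on the protocol of Aaronson et al.~\cite{ABDFS}. The matrix $M$ is the accepting operator of their two-prover protocol for 3-SAT.

\begin{theorem}[\cite{HM}]\label{thm:HM}
Let $\varphi$ be a 3-CNF formula with $m$ clauses and let $1\le\ell\le m$. There is a Hermitian matrix $0\preceq M\preceq I$ on $\CC^D\otimes\CC^D$, with $\log D\le\ell\sqrt m\polylog m$, such that
\[
\max_{|p|=|q|=1}\ip{p\otimes q}{M(p\otimes q)}
\]
equals $1$ if $\varphi$ is satisfiable and is at most $2^{-\ell}$ otherwise. The matrix can be computed, to any inverse polynomial accuracy, in randomized time polynomial in $D$ and $m$.
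\end{theorem}

We need a real version of this statement.

\begin{cor}\label{cor:B}
In randomized time $2^{\sqrt m\polylog m}$ we can compute a rational linear map $B$ from $\RR^N\otimes\RR^N$ to a Euclidean space of dimension at most $N^2$, with $N\le2^{\sqrt m\polylog m}$ and $\|B\|\le1$, such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, then $|B(p\otimes q)|\ge1/2$ for some unit vectors $p,q$;
\item otherwise, $|B(p\otimes q)|\le|p||q|/m$ for all $p,q$.
\end{itemize}
\end{cor}

\begin{proof}
Take $\ell=\lceil2\log m\rceil$ and identify $\CC^D$ with $\RR^N$, where $N=2D$. The map $(p,q)\mapsto M(p\otimes q)$ is bilinear over the reals, so it defines a linear map $B_0$ on $\RR^N\otimes\RR^N$. Passing from the real to the complex tensor product sends each $2\times2$ block $X$ to $(X_{11}-X_{22})+i(X_{12}+X_{21})$. Hence $\|B_0\|\le\sqrt2$. In the satisfiable case, $M$ fixes a unit product vector. In the other case, $|Mw|^2\le\ip w{Mw}\le m^{-2}$ for all unit product vectors $w$. Let $B$ be a rational map within $1/(100m)$ of $\frac23B_0$ in operator norm.
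\end{proof}

By repetition, we may assume that this computation fails with probability $o(1)$.

\subsection{Bilinear Centers}

Let $L=\lceil m^{\alpha/2}\rceil$. For $1\le c\le m$ and $1\le i\le L$, draw independent uniform vectors $a_{c,i},b_{c,i}\in\{\pm1\}^N$. Form the concatenation
\[
v(a,b)=\big(B(a_{c,i}\otimes b_{c,j})\big)_{c\le m,\ i,j\le L}.
\]
We call the blocks with a given value of $c$ the $c$-th \emph{copy}. We have $|v(a,b)|^2\le U^2$, where $U^2=mL^2N^2$. To bring the vector close to the sphere, we append $U^2$ further coordinates. The first $\lfloor U^2-|v(a,b)|^2\rfloor$ of them are fresh uniform signs, and the rest are zero. The resulting vector $u$ has dimension $d\le2U^2$ and satisfies $U^2-1\le|u|^2\le U^2$. We set $\theta=L/8$ and assume that $m$ is large.

The next lemma is a computation of Hanson--Wright type~\cite{HW}.

\begin{lemma}\label{lem:bilight}
If $\varphi$ is unsatisfiable, then $\Pr[\ip ux\ge\theta-2/\theta]\le e^{-L^2/2048}$ for every unit vector $x$.
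\end{lemma}

\begin{proof}
Let $x'$ be the part of $x$ in the coordinates of $v(a,b)$. View $a$ and $b$ as two long vectors. Then $\ip{v(a,b)}{x'}=a^{\mathsf T}Xb$, where the nonzero blocks of $X$ are the $N\times N$ matrices $B^{\mathsf T}x'_{c,i,j}$. Since $\|B\|\le1$, we have $\|X\|_F\le1$. For arbitrary real vectors $a$ and $b$,
\[
|a^{\mathsf T}Xb|^2\le|v(a,b)|^2\le m^{-2}\sum_{c,i,j}|a_{c,i}|^2|b_{c,j}|^2\le m^{-2}|a|^2|b|^2 .
\]
So the singular values $\sigma_k$ of $X$ are at most $1/m$.

Let $\gamma$ be a standard Gaussian vector and let $0\le\lambda\le m/2$. Using $\cosh t\le e^{t^2/2}$ twice, we get
\[
\E\,e^{\lambda a^{\mathsf T}Xb}\le\E\,e^{\lambda^2|Xb|^2/2}=\E\,e^{\lambda\gamma^{\mathsf T}Xb}\le\E\,e^{\lambda^2|X^{\mathsf T}\gamma|^2/2}=\prod_k(1-\lambda^2\sigma_k^2)^{-1/2}\le e^{\lambda^2}.
\]
Given $a$ and $b$, the appended coordinates contribute a factor of at most $e^{\lambda^2/2}$. Hence $\E\,e^{\lambda\ip ux}\le e^{2\lambda^2}$. Since $\theta-2/\theta\ge L/16$, Markov's inequality with $\lambda=L/64$ gives the claim.
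\end{proof}

In the satisfiable case, the number of caps that we need is exponential in $L$ rather than in $L^2$.

\begin{lemma}\label{lem:biheavy}
If $\varphi$ is satisfiable, then there is a fixed family of at most $m\cdot81^L$ caps whose union contains $u$ with probability at least $1-(255/256)^m$.
\end{lemma}

\begin{proof}
Take $p,q$ from Corollary~\ref{cor:B}, and let $y$ be the unit vector in the direction of $B(p\otimes q)$. The $N\times N$ matrix $Y=B^{\mathsf T}y$ satisfies $\|Y\|_F\le1$ and $p^{\mathsf T}Yq\ge1/2$. Consider one copy and drop the index $c$. Let $G$ be the $L\times L$ matrix with entries
\[
G_{ij}=\ip y{B(a_i\otimes b_j)}=a_i^{\mathsf T}Yb_j .
\]
We first show that $\|G\|\ge L/4$ with probability at least $1/256$.

Define random vectors $\tilde s,\tilde t\in\RR^L$ by $\tilde s_i=\ip{a_i}p$ and $\tilde t_j=\ip{b_j}q$. Then $\E[\tilde s_ia_i]=p$, $\E[\tilde t_jb_j]=q$ and $\E[|\tilde s|^2|\tilde t|^2]=L^2$. By the Cauchy--Schwarz inequality,
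\[
L^2/2\le L^2\,p^{\mathsf T}Yq=\E[\tilde s^{\mathsf T}G\tilde t]\le L\sqrt{\E\|G\|^2}.
\]
So $\E\|G\|^2\ge L^2/4$. For a uniform sign vector $a$ and a fixed vector $w$, we have $\E\ip aw^4\le3|w|^4$. Applying this first to $a_i$, and then to $b_j$ and the rows of $Y$, gives
\[
\E\,G_{ij}^4\le3\,\E|Yb_j|^4\le9\|Y\|_F^4\le9 .
\]
Thus $\E\|G\|^4\le\E\|G\|_F^4\le9L^4$. The Paley--Zygmund inequality for $\|G\|^2$ now yields
\[
\Pr\big[\|G\|^2\ge L^2/16\big]\ge\Big(\frac34\Big)^2\cdot\frac{(L^2/4)^2}{9L^4}=\frac1{256}.
\]

Fix a $1/4$-net $\mathcal N$ of the unit sphere in $\RR^L$ with at most $9^L$ points. Rounding the top singular vectors to the net shows that $s^{\mathsf T}Gt\ge\|G\|/2$ for some $s,t\in\mathcal N$. For $c\le m$ and $s,t\in\mathcal N$, let $x_{c,s,t}$ be the unit vector whose block $(c,i,j)$ is $s_it_jy$ and which vanishes outside the $c$-th copy. Then $\ip u{x_{c,s,t}}=s^{\mathsf T}Gt$, where $G$ is the matrix of that copy. So $u$ lies in the cap of some $x_{c,s,t}$ as soon as one of the $m$ independent copies has $\|G\|\ge L/4$.
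\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Draw $n=2^{\lfloor L^2/2048\rfloor}$ independent centers distributed as $u$, so that $\log n=\Theta(m^\alpha)$. If $\varphi$ is unsatisfiable, then Theorem~\ref{thm:structure}(ii) applies by Lemma~\ref{lem:bilight}. If $\varphi$ is satisfiable, then by Lemma~\ref{lem:biheavy}, at most $K=m\cdot81^L$ caps cover all the centers, except with probability $n(255/256)^m=o(1)$.

Each of $K$, $U$ and $d$ is at most $2^{\sqrt m\polylog m}$. The ratio (\ref{eq:gap}) is therefore at least
\[
n\big/2^{\sqrt m\polylog m}=n\big/2^{(\log n)^{1/(2\alpha)+o(1)}}.
\]
Since $\alpha>1/2$, the instance is built in time $2^{O(m^\alpha)}$. A polynomial time algorithm with the factor in (b) would contradict $\mathbf H(\alpha)$.
\end{proof}

\section{The Coreset Approach}

In this section we prove Theorem~\ref{thm:alg}. By Lemma~\ref{lem:depth}, a short tour gives a small cover of the centers by slightly enlarged balls. We compute such a cover approximately. We then replace each enlarged ball by balls of radius $R$ placed at random, in the manner of Rogers~\cite{Rogers}.

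The first step rests on the fact that enclosing balls have coresets whose size does not depend on the dimension. This is due to B\u{a}doiu, Har-Peled and Indyk~\cite{BHI}, and the size $O(1/\eta)$ is due to B\u{a}doiu and Clarkson~\cite{BC}. We use it in the following form.

\begin{lemma}\label{lem:coreset}
Let $S$ be a finite nonempty subset of a ball of radius $r$, and let $s\ge2$. There is an average of $s$ points of $S$, with repetitions allowed, that is within $r\sqrt{(s+1)/(s-1)}$ of every point of $S$.
\end{lemma}

\begin{proof}
Choose $q_1,\dots,q_s\in S$ to maximize $W=\frac1s\sum_i|q_i-y|^2$, where $y$ is their average. The average minimizes the mean squared distance, so $W\le r^2$. Replacing $q_i$ by a point $q\in S$ changes $W$ by
\[
\frac{|q-y|^2-|q_i-y|^2}{s}-\frac{|q-q_i|^2}{s^2}\le0 .
\]
Averaging over $i$ gives $s(|q-y|^2-W)\le|q-y|^2+W$, which proves the claim.
\end{proof}

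\begin{lemma}\label{lem:shrink}
Let $0<a\le1/2$. There is $t=d^{O(1)}e^{ad}$ such that, with probability at least $2/3$, a set $\Omega$ of $t$ independent uniform unit vectors has the following property. Every point $x$ with $|x|\le\sqrt{1+a}\,R$ is at distance less than $R$ from $\sqrt a\,R\,\omega$ for some $\omega\in\Omega$.
\end{lemma}

\begin{proof}
Let $r=|x|$. If $\ip x\omega\ge\sqrt a\,r$, then
\[
|x-\sqrt a\,R\,\omega|^2\le r^2-2aRr+aR^2 .
\]
The right side is convex in $r$. It equals $aR^2$ at $r=0$ and $(1+2a-2a\sqrt{1+a})R^2$ at $r=\sqrt{1+a}\,R$. Both values are less than $R^2$. So it suffices that $\Omega$ meets $\{\omega:\ip e\omega\ge\sqrt a\}$ for every unit vector $e$.

The area of such a set is at least that of its base, a $(d-1)$-dimensional ball of radius $\sqrt{1-a}$. The area of the whole sphere is at most $2d$ times the volume of the unit $(d-1)$-dimensional ball. The set therefore has probability at least $(1-a)^{d/2}/(2d)\ge e^{-ad}/(2d)=:\mu$. Halfspaces have VC-dimension $d+1$, so by the $\epsilon$-net theorem~\cite{HaW} we can take $t=O((d/\mu)\log(d/\mu))$.
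\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Compute the smallest enclosing ball of the centers, with center $o$ and radius $R+g$. We may assume that $g>0$.

\textbf{Case 1: $g\le R/(2d)$.} We return any tour through the $2d$ points $o\pm2\sqrt d\,g\,e_i$, where the $e_i$ are the coordinate vectors. Its length is at most $8d^{3/2}g\le4d^{3/2}\OPT$ by (\ref{eq:meb}).

To see that it is feasible, consider a center $O$ at distance $r\le R+g$ from $o$. Some coordinate of $O-o$ has absolute value at least $r/\sqrt d$. The squared distance from $O$ to the corresponding point is at most $r^2-4gr+4dg^2$. This is convex in $r$. At $r=0$ it is at most $R^2/d$, and at $r=R+g$ it equals $R^2-2Rg+(4d-3)g^2\le R^2-3g^2$.

\textbf{Case 2: $g>R/(2d)$.} Now $R\le d\cdot\OPT$ by (\ref{eq:meb}). Choose a maximal set $S$ of centers with pairwise distances greater than $\eta R$. Let $s=\lceil1/\eta\rceil+1$. A \emph{candidate} is a ball of radius $(1+\eta)^2R$ around an average of $s$ points of $S$. There are $n^{O(1/\eta)}$ candidates. We cover $S$ with candidates by the greedy set cover algorithm.

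By Lemma~\ref{lem:depth}, the set $S$ is covered by $k\le1+\OPT/(2\eta R)$ balls of radius $(1+\eta)R$. Since $(s+1)/(s-1)\le(1+\eta)^2$, Lemma~\ref{lem:coreset} shows that it is also covered by at most $k$ candidates. A candidate has radius at most $2R$, so it contains at most $(1+4/\eta)^d$ points of $S$. The greedy algorithm loses only the logarithm of this number. It chooses $k'\le k(1+d\ln(1+4/\eta))$ candidates, and hence
\begin{equation}\label{eq:count}
Rk'\le(d/\eta)^{O(1)}\cdot\OPT .
\end{equation}

Every input center is within $((1+\eta)^2+\eta)R\le\sqrt{1+7\eta}\,R$ of the center $y$ of a chosen candidate. Let $a=7\eta\le1/2$ and take $t$ from Lemma~\ref{lem:shrink}. If $t\ge n$, let $P$ be the set of input centers. Otherwise, draw $\Omega$ and let $P$ consist of those points $y+\sqrt a\,R\,\omega$ that lie in some input ball, over all chosen $y$ and all $\omega\in\Omega$. In either case $|P|\le tk'$, and with probability at least $2/3$ the set $P$ pierces all the balls. If it does not, we replace it by the set of input centers.

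We return the tour obtained by doubling a minimum spanning tree of $P$. Every point of $P$ lies in an input ball, so it is within $2R$ of $TSPN^*$. As in (\ref{eq:detour}), there is a tour through $P$ of length at most $\OPT+4R|P|$. By (\ref{eq:count}), with probability at least $2/3$ our tour has length at most
\[
2\OPT+8Rk't\le(d/\eta)^{O(1)}e^{7\eta d}\cdot\OPT .
\]

We draw $\Omega$ only when $t<n$, so the running time is as claimed. The containments in Case~1 and in Lemma~\ref{lem:shrink} hold with explicit slack, so the points can be rounded to polynomially many bits. Finally, for fixed $\epsilon>0$, any fixed $\eta\le1/14$ with $e^{7\eta}<1+\epsilon$ gives the factor $O((1+\epsilon)^d)$.
\end{proof}

\end{document}
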